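\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin={25mm,30mm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ext}{ext}
\newcommand\ait{\mathrm{a.i.}}
\newcommand\extt{\mathrm{ext}}
\newcommand\fint{\mathrm{fin}}
\usepackage[hidelinks]{hyperref}

\begin{document}
\title{Extreme points in the moment problem by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{52A05, 44A60, 46N10}
\keywords{extreme point, smallest face, generalized moment problem,
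Richter-Tchakaloff theorem, elimination}

\begin{abstract}
Linear programs on probability measures with finitely many moment constraints
describe, among other things, the polyconvex envelope of elasticity theory.
Henrion, Kru\v{z}\'ik, and Weis proved that the value of such a program can be
computed on its extreme points, or on finitely atomic measures with affinely
independent moment vectors, whenever the ambient convex set contains the point
measures and the moments range over a closed convex set. Their argument combines
an injectivity criterion for extreme points with theorems of Richter-Tchakaloff,
Bauer, Minkowski, and Carath\'eodory. We give a one-page proof that invokes none
of these results and no separation theorem. The moments are eliminated one at a
time by pairing points of opposite sign, and a single finite-dimensional
minimization then settles all the equalities together. We also shorten the proof
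of the injectivity criterion.
\end{abstract}
\maketitle

\section{Introduction}
A generalized moment problem asks for the infimum of $\int f\dd\mu$ over the
measures $\mu$ in a convex set $Q$ of probability measures whose moment vector
$\int\bp\dd\mu$ lies in a given closed convex set $C\subset\R^d$. Although the
problem is infinite-dimensional, one expects that measures with at most $d+1$
atoms suffice, and that they can be taken to be extreme points of the constraint
set.

For the set $Q$ of Radon probability measures this is a theorem of Weizs\"acker
and Winkler, who deduce it from an integral representation
\cite{weizsaecker-winkler79,winkler88}. On abstract measurable spaces, the
extreme points have been described by Pinelis \cite{pinelis16} and recently by
Bauch, Nendel, and Sgarabottolo \cite{bauch-etal26}. Pinelis' reduction to
finitely atomic measures \cite[Corollary~5]{pinelis16} takes the restriction to
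extreme points as a hypothesis. Henrion, Kru\v{z}\'ik, and Weis
\cite[Theorem~4.21]{hkw26} established both restrictions for every convex $Q$
that contains the point measures. They reach this theorem through the facial
geometry of convex sets, starting from an injectivity criterion
\cite[Theorem~2.6]{hkw26}, and they quote the Richter-Tchakaloff theorem
\cite{richter57,schmuedgen17} to pass to finitely many atoms.

In this note, we prove their theorem on optimal values in full and from first
principles. We use two facts: Fubini's theorem, for products of integrable
functions of one variable each, and the attainment of extrema by continuous
functions on compact subsets of $\R^k$. The idea is that a moment condition
$\int u\dd\mu=0$ disappears when points are replaced with pairs of points. If
$u(a)>0\geq u(b)$, then the positive measure $u(a)\delta_b-u(b)\delta_a$
satisfies the condition automatically, and integrating it over all such pairs
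returns a multiple of $\mu$.

Section~\ref{sec:affine} contains a short proof of the injectivity criterion,
the other principal result of \cite{hkw26}. The later sections do not depend on
it. Section~\ref{sec:elimination} carries out the elimination, and
Section~\ref{sec:values} proves the theorem on optimal values
(Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} comments on the
hypotheses and on the number of atoms.

\subsection*{Contribution}
\begin{itemize}
\item
deriving the injectivity criterion from one identity in the cone of feasible
directions (Remark~\ref{rem:summary-affine})
\item
passing to finitely many atoms by a classical pairing device, without any
theorem of convex geometry (Lemma~\ref{lem:elimination} and
Remark~\ref{rem:background})
\item
obtaining the equality of all four optimal values from one minimizer, without
faces or simplices (Remark~\ref{rem:summary-values})
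\end{itemize}

\section{Affine constraints and feasible directions}
\label{sec:affine}
We prove the injectivity criterion by enclosing the smallest face of a point in
the space of directions along which the point can move both ways.

Throughout this section, $V$ and $W$ are real vector spaces, $K\subset V$ and
$C\subset W$ are convex, $\alpha\colon K\to W$ is affine, and
$H:=\alpha^{-1}(C)$. A convex set $F\subset K$ is a \emph{face} of $K$ if
$a,b\in K$, $0<\lambda<1$, and $(1-\lambda)a+\lambda b\in F$ imply $a,b\in F$.
The set $\ext K$ of \emph{extreme points} consists of the points $x$ for which
$\{x\}$ is a face. The smallest face of $K$ containing $x\in K$ is written
$F_K(x)$.

\begin{theorem}[Henrion-Kru\v{z}\'ik-Weis, injectivity criterion]
\label{thm:injective}~
\begin{enumerate}
\item
The map $\alpha$ is injective on $F_K(x)$ for every $x\in\ext H$.
\item
If $C$ is a singleton, then every $x\in H$ such that $\alpha$ is injective on
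$F_K(x)$ lies in $\ext H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) After translations, $x=0$ and $\alpha(0)=0\in C$, so $\alpha$ is the
restriction of a linear map on the span of $K$. The convex cone
$T:=\bigcup_{t>0}tK$ consists of the vectors $v$ with $\epsilon v\in K$ for all
small $\epsilon>0$. The convex set $K\cap(-T)$ is a face of $K$: if it contains
$y=(1-\lambda)a+\lambda b$, where $a,b\in K$ and $0<\lambda<1$, then
\begin{equation}\label{eq:cone}
-(1-\lambda)a=-y+\lambda b\in T,
\end{equation}
so it contains $a$, and likewise $b$. This face contains $0$, hence $F_K(0)$
lies in the linear space $T\cap(-T)$. If $y,y'\in F_K(0)$ have the same image,
then $\pm\epsilon(y-y')$ therefore lie in $K$ for small $\epsilon>0$, and they
are mapped to $0\in C$. As $0\in\ext H$, we get $y=y'$.

(2) If $x$ is a proper convex combination of $a,b\in H$, then $a$ and $b$ lie
in $F_K(x)$ and have the same image, so $a=b$.
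\end{proof}

\begin{remark}[Summary]\label{rem:summary-affine}
The proof of (1) in \cite{hkw26} establishes Alfsen's formula for $F_K(x)$
\cite[p.~121]{alfsen71} with scalars from Menelaus' theorem, shows that $x$ is
an internal point of $F_K(x)$, and constructs three auxiliary points.
Equation~\eqref{eq:cone} takes the place of these computations. The face
$K\cap(-T)$ is Alfsen's set in conic form, and the relation between smallest
faces and the space $T\cap(-T)$ appears in the work of D\'iaz Mill\'an and
Roshchina \cite{millan-roshchina23}. The argument for (2) is that of
\cite{hkw26}.
\end{remark}

\section{Eliminating moment constraints}
\label{sec:elimination}
We show that finitely many vanishing integrals can be reproduced by a finite sum
with positive weights. Measures are nonnegative and finite.

\begin{lemma}[Elimination]\label{lem:elimination}
Let $\mu\neq0$ be a measure on a measurable space $Y$, and let
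$u_1,\dots,u_n\colon Y\to\R$ be integrable with integral zero. Then there are
$k\geq1$ points $y_1,\dots,y_k\in Y$ and weights $w_1,\dots,w_k>0$ such that
$\sum_i w_iu_j(y_i)=0$ for $j=1,\dots,n$.
\end{lemma}
\begin{proof}
We use induction on $n$, for all $(Y,\mu)$ at once. For $n=0$ any point will do.
Let $n\geq1$ and $u:=u_n$. If $u=0$ almost everywhere, apply the induction
hypothesis to $u_1,\dots,u_{n-1}$ on the set $\{u=0\}$. Otherwise the sets
$A:=\{u>0\}$ and $B:=\{u\leq0\}$ satisfy
\[\textstyle
m:=\int_Au\dd\mu=-\int_Bu\dd\mu>0,
\]
so $\mu\otimes\mu$ is nonzero on $A\times B$. Define
\begin{equation}\label{eq:pairing}
v_j(a,b):=u(a)\,u_j(b)-u(b)\,u_j(a),
\qquad (a,b)\in A\times B.
\end{equation}
By Fubini's theorem, each $v_j$ is integrable and
\[\textstyle
\int_{A\times B}v_j\dd(\mu\otimes\mu)
=m\int_Bu_j\dd\mu+m\int_Au_j\dd\mu=0.
\]
The induction hypothesis on $A\times B$ gives pairs $(a_i,b_i)$ and weights
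$w_i>0$ with $\sum_iw_iv_j(a_i,b_i)=0$ for $j<n$. The same holds for $j=n$,
because $v_n$ vanishes identically. By \eqref{eq:pairing}, this is the assertion
with weight $w_iu(a_i)>0$ at $b_i$ and weight $-w_iu(b_i)\geq0$ at $a_i$, once
zero weights are dropped.
\end{proof}

\begin{remark}[Background]\label{rem:background}
The statement of Lemma~\ref{lem:elimination} is Richter's theorem
\cite[Satz~4]{richter57} without its bound on $k$. The usual proofs rest on
supporting hyperplanes and interior points of the cone spanned by the moment
vectors, see \cite{bayer-teichmann06} and \cite[Theorem~1.24]{schmuedgen17}.

The pairing \eqref{eq:pairing} has two classical sources. For finite $Y$ it is
Dines' method of finding positive solutions of linear equations \cite{dines27a},
the dual of Fourier-Motzkin elimination \cite{dantzig-eaves73}. Dines also
studied such reductions for functions on general sets \cite{dines27b}. For $n=1$
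it underlies the decomposition of a centered distribution into centered
two-point distributions, known from the Skorokhod embedding
\cite[Chapter~14]{kallenberg02}. See \cite{pinelis09} for other such
decompositions and \cite{domansky11} for a planar version. We have not seen the
pairing iterated on product measures to prove Richter's theorem.
\end{remark}

\section{Optimal values of generalized moment problems}
\label{sec:values}
We prove that the four linear programs of \cite[Section~4.2]{hkw26} have the
same value. The notation agrees with that paper.

\begin{definition}[Constraint sets and optimal values]
Let $\cF$ be a $\sigma$-algebra on a set $X$ in which singletons are measurable.
We write $P$ for the set of probability measures on $\cF$, $P_1$ for the set of
point measures $\delta_x$, and $P_\fint$ for the convex hull of $P_1$, whose
members are called \emph{finitely atomic}. Let $Q\subset P$ and $C\subset\R^d$
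be convex, and let $\bp\colon X\to\R^d$ and $f\colon X\to(-\infty,+\infty]$ be
measurable. Put
\begin{align*}
G(C)&\textstyle
:=\{\mu\in Q:\text{$\bp$ is $\mu$-integrable and }\int\bp\dd\mu\in C\},\\
G_\fint(C)&\textstyle
:=\{\mu\in P_\fint:\int\bp\dd\mu\in C\}.
\end{align*}
A measure in $G_\fint(C)$ with distinct atoms $x_1,\dots,x_k$ belongs to
$G_\ait(C)$ if $\bp(x_1),\dots,\bp(x_k)$ are affinely independent. The infima of
$\int f\dd\mu$ over $G_\fint(C)$ and $G_\ait(C)$ are $g_\fint(C)$ and
$g_\ait(C)$. If $f$ is bounded below, the infima over $G(C)$ and $\ext G(C)$ are
$g(C)$ and $g_\extt(C)$. We set $\inf\emptyset=+\infty$.
\end{definition}

The theorem requires $C$ to be closed, for the following reason.

\begin{example}[An open constraint]
Let $X=\{0,1\}$, $Q=P$, $\bp(x)=x$, $f=0$, and $C=(0,1)$. Then $G(C)$ is a
segment without its endpoints, so $g(C)=0$ and $g_\extt(C)=+\infty$.
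\end{example}

\begin{theorem}[Henrion-Kru\v{z}\'ik-Weis, optimal values]\label{thm:main}
Assume that $C$ is closed and that $P_1\subset Q$.
\begin{enumerate}
\item
For arbitrary maps $\bp$ and $f$, measurable or not, we have
$g_\fint(C)=g_\ait(C)$.
\item
For measurable $\bp$ and $f$, with $f$ bounded below, we have
\[
g(C)=g_\fint(C)=g_\ait(C)=g_\extt(C).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The values in (1) depend neither on $\cF$ nor on $Q$, so there we take the power
set for $\cF$ and $Q=P$. In both parts, then, $\bp$ and $f$ are measurable and
$P_\fint\subset Q$. All four constraint sets lie between
$E:=G_\ait(C)\cap\ext G(C)$ and $G(C)$. If $\mu$ is finitely atomic or $f$ is
bounded below, then either $\int f\dd\mu=+\infty$ or $f$ is $\mu$-integrable.
So both parts follow from this claim:
\begin{equation}\label{eq:claim}
\text{if $\mu\in G(C)$ and $f$ is $\mu$-integrable, then
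$\textstyle\int f\dd\nu\leq\int f\dd\mu$ for some $\nu\in E$.}
\end{equation}

Apply Lemma~\ref{lem:elimination} on the set $\{f<\infty\}$, which has full
measure, to the $d+1$ components of $(\bp,f)-\int(\bp,f)\dd\mu$. Normalizing the
weights gives a probability measure $\eta$ on a finite set
$S\subset\{f<\infty\}$ with $\int(\bp,f)\dd\eta=\int(\bp,f)\dd\mu$. Identified
with their weight vectors, the measures in $G(C)$ that vanish outside $S$ form
the set
\[\textstyle
D:=\{w\in[0,1]^S:\sum_{x\in S}w_x=1,\ \sum_{x\in S}w_x\bp(x)\in C\},
\]
which is compact and contains $\eta$. Among the minimizers of
$\sum_{x\in S}w_xf(x)$ on $D$, choose $\nu$ of largest Euclidean norm. Then
$\int f\dd\nu\leq\int f\dd\eta=\int f\dd\mu$.

Suppose $\nu=(1-\lambda)\nu'+\lambda\nu''$ with $\nu',\nu''\in G(C)$ and
$0<\lambda<1$. Being nonnegative, $\nu'$ and $\nu''$ vanish outside $S$. So they
lie in $D$, and both are minimizers because $\nu$ is one. Their norms are thus
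at most that of $\nu$, and strict convexity of the squared norm forces
$\nu'=\nu''$. Hence $\nu\in\ext G(C)$.

Finally, let $x_1,\dots,x_k$ be the distinct atoms of $\nu$, and suppose
$\sum_it_i=0$ and $\sum_it_i\bp(x_i)=0$. Both measures
$\nu\pm\epsilon\sum_it_i\delta_{x_i}$ lie in $D$ for small $\epsilon>0$. As
$\nu$ is extreme, all $t_i$ vanish. Hence $\nu\in G_\ait(C)$, which proves
\eqref{eq:claim}.
\end{proof}

\begin{remark}[Summary]\label{rem:summary-values}
Theorem~\ref{thm:main} is \cite[Theorem~4.21]{hkw26}. The two proofs compare as
follows.
\begin{enumerate}
\item
For $g_\fint(C)\leq g(C)$, the original proof quotes the Richter-Tchakaloff
theorem, and with it hyperplane separation. Here the pairing \eqref{eq:pairing}
does this work. The Richter-Tchakaloff theorem for probability measures,
including the bound of $d+1$ atoms, comes out as the case of \eqref{eq:claim}
where $f=0$, $Q=P$, and $C$ is a singleton.
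\item
For $g_\extt(C)\leq g_\fint(C)$, it uses Bauer's principle and faces of the
simplex $P$. We keep its idea of minimizing over the feasible measures on a
fixed finite set. Breaking ties by the norm, the textbook way to find an extreme
point of a compact set, makes extremality in $G(C)$ immediate.
\item
For $g_\ait(C)\leq g_\fint(C)$, it goes through Corollary~4.7, Theorem~4.5,
Proposition~3.2, and Theorem~2.6 of \cite{hkw26}, which draw on linear
compactness and on the theorems of Minkowski and Carath\'eodory. Since $\nu$ is
already finitely atomic, the familiar perturbation of its weights is enough.
Compare the proof of \cite[Theorem~1]{pinelis16}.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The restriction of a generalized moment problem to its extreme points needs no
description of all of them. It is enough to produce, for each feasible measure,
one extreme point that does at least as well. The proof of \eqref{eq:claim} does
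so without a lower bound on $f$. Nor does it use the convexity of $C$, if an
extreme point of an arbitrary set is understood as a point that is not a proper
convex combination of two distinct points of the set.

Each elimination can double the number of points, so the auxiliary set $S$ may
have up to $2^{d+1}$ elements. This does not affect the result, because affine
independence leaves the final measure with at most $d+1$ atoms. For this reason
no count of atoms has to be carried through the induction.

\end{document}
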